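# Balancing Work and Size with a Faster Processor: Doubly Logarithmic and Inverse Ackermann Speedup Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a push-out buffer of $B$ bytes whose packets have sizes up to $L$ and arbitrary processing requirements. The goal is to transmit as many bytes as possible. We determine, up to constant factors, how much faster an online processor must be to keep up with a clairvoyant one. Given $8L$ extra bytes of buffer, a deterministic policy of speed $O(\log\log L)$ has transmitted at least as much as the offline optimum at every time. With the same extra space, a randomized policy of speed $O(\alpha(L))$ is $(1+\gamma)$-competitive against an oblivious adversary for any fixed $\gamma>0$, where $\alpha$ is the inverse Ackermann function. Both speeds are optimal. When processing requirements are unbounded, any constant competitive ratio needs speed $\Omega(\log\log L)$ deterministically and $\Omega(\alpha(L))$ with randomization, for every finite online buffer.

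## 1 Introduction

The work that a network processor spends on a packet depends on the services applied to it, and may be unrelated to its length. A queue that feeds such a processor therefore faces a conflict. Light packets leave quickly but may carry few bytes. A long, demanding packet is worth more, but the cycles invested in it are wasted if a burst forces it out of the buffer.

Kogan, López-Ortiz, Nikolenko, Scalosub and Segal [11] modeled this conflict and analyzed the natural priority policies. Their guarantees grow linearly with the maximal packet size $L$ or with the maximal processing requirement $k$.

A router designer, however, chooses the hardware as well as the policy. This raises several questions. What resources does an online queue need to perform as well as one that knows the future? Can a larger buffer do the job? Does a constant speedup give a constant competitive ratio, as it does in deadline scheduling [9]? If not, how fast must the processor be?

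We answer these questions in the worst case over $k$. No finite buffer and no constant speedup give a ratio independent of $L$. Yet the required speedup grows very slowly: it is doubly logarithmic in $L$ for deterministic policies and inverse Ackermann for randomized ones.

## 2 Our Contributions

We compare an online push-out policy of speed $s$ with an offline optimum of speed $1$ and buffer $B\ge L$.

1. **Deterministic policies.** With buffer $B+8L$, speed $8\log\log L+O(1)$ suffices to match the optimum at all times. Every constant ratio requires speed $\Omega(\log\log L)$. More generally, the speed needed for ratio $c\in[2,L]$ is $\Theta(1+\log\log_c L)$.
2. **Randomized policies.** With buffer $B+8L$, the speed needed for any fixed ratio $c>1$ is $\Theta(\alpha(L))$.

Table 1 collects the bounds. The upper bounds hold for all $k$. For $B>8L$ they also hold with no extra buffer, if the ratio is multiplied by $B/(B-8L)$. The lower bounds hold for every finite online buffer, but they need $k$ to be exponential in its size. Some growth of $k$ is unavoidable, since speed $O(\log k)$ also suffices (Section 6.2).

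| Bound | Deterministic speed, fixed ratio $c\ge1$ | Deterministic speed, ratio $c\in[2,L]$ | Randomized speed, fixed ratio $c>1$ | Randomized ratio at speed $s$ |
|---|---|---|---|---|
| Lower | $\Omega(\log\log L)$ | $\Omega(1+\log\log_c L)$ | $\Omega(\alpha(L))$ | $\Omega(\alpha_{16s+3}(L)/s^2)$ |
| Upper | $O(\log\log L)$ | $O(1+\log\log_c L)$ | $O(\alpha(L))$ | $O(\alpha_{\Omega(s)}(L))$ for $s\ge s_0$ |

*Table 1: Results for online buffer $B+8L$ and unbounded $k$. Here $\alpha_m$ is the $m$-th function of the inverse Ackermann hierarchy, and $s_0$ is an absolute constant.*

## 3 Related Work

Keslassy et al. [10] introduced buffer management with heterogeneous processing. For unit-size packets, they showed that push-out with shortest-remaining-processing-time priority is optimal. Kogan et al. [11] added packet sizes. For large buffers at unit speed, they obtained ratio $2L$ for this priority and $k+3$ for longest-packet priority. Chuprikov et al. [7] combine processing with packet values, and Azar and Gilon [2] do so for FIFO queues. Additional cores in FIFO queues are evaluated by simulation in [12]. Goldwasser [8] surveys the wider area. We know of no earlier bounds on the speedup needed in the model of [11].

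The closest speedup results concern weighted jobs with known deadlines. There, constant speed gives a constant ratio [9]. Ratio $1$ is attainable with speed logarithmic in the spread of value densities [13], and Chrobak et al. [6] proved that it requires doubly logarithmic speed. For packet scheduling under jamming, constant speed gives ratio $1$ [5]. In our model the deadlines are created by future bursts and are unknown, and the lower bounds apply to every constant ratio.

We use several established ideas. Our policies follow a simulated relaxed schedule, as in [15]. That schedule runs the densest job first, which is optimal when partial work earns credit; see, e.g., [4]. Our lower bounds place a heavy job over copies of a smaller construction and repeat a construction on shrinking time scales. Devices of this kind appear in the weighted flow time lower bounds of Bansal and Chan [3] and Lindermayr [14]. Tradeoffs between a number of steps and a level of the inverse Ackermann hierarchy are familiar from, e.g., interval chains [1].

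## 4 Model Description and Algorithmic Framework

A packet $p$ has an integer arrival time $a(p)\ge0$, a size $\ell(p)\in\{1,\dots,L\}$ and a processing requirement $r(p)\in\{1,\dots,k\}$. Size and requirement are revealed on arrival. Slot $t$ is the interval $[t,t+1)$ and has three phases:

1. Fully processed packets are transmitted.
2. Packets arrive one by one. The policy may drop arriving or stored packets, and the stored ones must fit in its buffer.
3. A policy of integer *speed* $s$ assigns up to $s$ cycles to stored packets, possibly several to the same packet.

Offline schedules have speed $1$ and buffer $B\ge L$. The online buffer size is $B'$. Let $\mathrm{ALG}(t)$ be the number of bytes transmitted up to and including the first phase of slot $t$. Let $\mathrm{OPT}(t)$ be the maximum of this quantity over offline schedules. We omit $t$ for final totals. A policy is *$c$-competitive* if $\mathrm{OPT}\le c\cdot\mathbb E[\mathrm{ALG}]$ on every fixed finite arrival sequence. Logarithms are binary unless a base is shown.

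Let $A_1(j)=2j$. For $m\ge2$, let $A_m(0)=1$ and $A_m(j)=A_{m-1}(A_m(j-1))$. Put
$$\alpha_m(x)=\min\{j\ge0: A_m(j)\ge x\},\qquad \alpha(x)=\min\{m:\alpha_m(x)\le3\}.$$
Then $\alpha_1(x)=\lceil x/2\rceil$, and $\alpha_m(x)$ is nondecreasing in $x$ and nonincreasing in $m$. Moreover,
$$\alpha_m(x)=1+\alpha_m(\alpha_{m-1}(x))\qquad(m\ge2,\ x\ge2).\tag{1}$$

**The plan.** All our policies share one deterministic buffer management rule. It has a parameter $B_0\in(0,B]$, and we write $\lambda=B_0/B$. The main case is $B_0=B$.

An *$i$-interval* is an interval $[g,g+2^i)$ with $g$ a multiple of $2^i$. A *dyadic* interval is an $i$-interval for some $i$. We give each packet $p$ four attributes:

- Its *class* is $i(p)=\lfloor\log r(p)\rfloor-2\ge-2$. Thus $4\cdot2^{i(p)}\le r(p)<8\cdot2^{i(p)}$.
- Its *level* is $h(p)=\lfloor\log\ell(p)\rfloor-i(p)$.
- Its *duration* is $\ell(p)/2^{h(p)}\in[2^{i(p)},2^{i(p)+1})$.
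- Its *maturity time* $\mu(p)$ is the right end of the first $i(p)$-interval that starts at or after $a(p)$. Thus $a(p)<\mu(p)<a(p)+2^{i(p)+1}$.

Higher level means higher priority. Ties go to the lower class, and then to the earlier arrival.

The *pool* consists of all packets that have arrived and have not been removed by Algorithm 1. Transmission does not remove a packet from the pool. The *plan* is the preemptive priority schedule of the pool on a virtual machine, starting at time $0$. In it, $p$ becomes available at $\mu(p)$, runs for its duration, and earns at rate $2^{h(p)}$ while it runs. Let $\sigma(p)$ be the start time of $p$ in the current plan, and let $V(e)$ be the earnings of the plan during $[0,e]$.

> **Algorithm 1** (arrival of $p$ at time $t$)
> 1. Add $p$ to the pool and to the buffer, and recompute the plan.
> 2. Let $z$ be the first time with $V(z)-V(t)=B_0$, or $\infty$ if there is none.
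> 3. *Cut at $z$:* remove every $q$ with $\sigma(q)\ge z$ from the pool and from the buffer.

> **Algorithm 2** (for each class $i$, at each multiple $g$ of $2^i$, after any arrivals at time $g$)
> 1. *Request* every class-$i$ pool packet $p$ that has $\sigma(p)<g+2^{i+1}$ and was not requested before. Its *window* is $I(p)=[g,g+2^i)$.
> 2. If $p$ is not fully processed when its window ends, drop it from the buffer. This does not affect the pool.

No packet arrives inside a slot, so all requests of a slot can be computed before its processing phase. A packet is *kept* if it is never removed from the pool. The *final plan* is the plan of the kept packets. The real processor tries to complete each kept packet within its window, and our policies differ only in how it does so.

## 5 Useful Properties of the Plan

**Lemma 1.**

(a) *Adding a packet at time $t$ leaves the plan before $t$ unchanged, and a cut at $z$ leaves the plan before $z$ unchanged. Adding a packet can only enlarge the set of times occupied by packets above any given priority. While $p$ is in the pool, $\sigma(p)$ never decreases.*

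(b) *If $p$ and $q$ are in the pool, $p$ has priority over $q$, and $\mu(p)\le\sigma(q)$, then the plan completes $p$ before starting $q$.*

(c) *Every kept packet is requested. From the request of $p$ on, and while $p$ is in the pool, the right end of $I(p)$ lies in $[\mu(p),\sigma(p)]$. Distinct packets have distinct windows.*

(d) *If $q$ is kept, $I(p)\subsetneq I(q)$ and $h(p)\ge h(q)$, then $p$ is kept.*

*Proof.* (a) A new packet matures after $t$, and a cut removes only packets that do not run before $z$. The packets above a given priority are scheduled in a work-conserving way, regardless of the others. Their busy periods therefore only grow when a packet is added. Now $\sigma(p)$ is the first time from $\mu(p)$ on that is not occupied by higher priorities, so additions cannot decrease it. A cut does not change the start of a surviving packet.

(b) Otherwise $p$ would be available and unfinished when $q$ starts.

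(c) Let $i=i(p)$. Whenever Algorithm 2 examines an unrequested $p$ at a time $g$, we have $\mu(p)\le g+2^i\le\sigma(p)$. At the first examination this holds by the definition of $\mu(p)$. At later ones it follows from (a), because $p$ was not requested at $g-2^i$. This gives the claim on $I(p)$. A kept packet has a finite final start time, so it is eventually requested.

Two packets with window $[g,g+2^i)$ would, at time $g$, both be planned to start in $[g+2^i,g+2^{i+1})$. By (b), their starts would be at least $2^i$ apart, which is impossible.

(d) Packet $p$ has priority over $q$. After $p$ is requested, (c) gives $\mu(p)\le\sigma(q)$, so $\sigma(p)<\sigma(q)$ by (b). A cut that removed $p$ would also remove $q$. ∎

**Lemma 2.** *A buffer of $B_0+8L$ bytes suffices.*

*Proof.* Consider a cut at $z$ made at time $t$. By Lemma 1(c) and its proof, every stored packet has $\sigma>t$. The stored packets that the plan completes by $z$ therefore have total size at most $B_0$.

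Let $p_1,\dots,p_n$ be the other surviving stored packets, in order of start. Each starts before $z$ and is unfinished at $z$, so $p_{j+1}$ has priority over $p_j$. By Lemma 1(b), $\mu(p_{j+1})>\sigma(p_j)\ge\mu(p_j)$. Hence $t<\mu(p_2)<\dots<\mu(p_n)$.

A class-$i$ packet among $p_2,\dots,p_n$ matures at a multiple of $2^i$ in $(t,t+2^{i+1})$. So there are at most two such packets per class. Put $i^*=i(p_n)$. Those of class above $i^*$ mature at multiples of $2^{i^*+1}$ in $(t,t+2^{i^*+1})$, so there is at most one. A packet of class $i<i^*$ has size less than $2^{h(p_n)+i+1}\le L\,2^{i+1-i^*}$.

Thus $p_1$, the classes above $i^*$, class $i^*$ and the classes below $i^*$ contribute at most $L$, $L$, $2L$ and $4L$, respectively. ∎

**Lemma 3.** *The final plan satisfies $V(t)\ge\lambda\,\mathrm{OPT}(t)$ for every integer $t\ge0$. In particular, the kept packets have total size at least $\lambda\,\mathrm{OPT}$.*

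*Proof.* For every $h$ and $e$, the plan maximizes the time spent in $[0,e]$ on levels at least $h$, since it is work-conserving on these levels. The earnings are the sum of these times with weights $2^{h-1}$. So the plan maximizes the earnings in $[0,e]$ among all schedules of the pool on the virtual machine.

We use induction on $t$; the case $t=0$ is trivial. Let $O$ be the set that some offline schedule transmits by time $t$. Go through the arrivals before time $t$. Let $O'$ be the part of $O$ that has arrived, and let $e$ be the time at which a unit-speed FIFO processor would finish $O'$. Initially $e=0$. We maintain the invariant
$$V(e)\ge\lambda\,\ell(O').$$

- Adding a packet outside $O$ cannot decrease $V(e)$.
- Adding $p\in O$ changes $e$ to $e'=\max(e,a(p))+r(p)$. Follow the old plan until $e$, and run $p$ from $\max(e,\mu(p))$ on. Then $p$ finishes before $\max(e,a(p))+4\cdot2^{i(p)}\le e'$. So the new $V(e')$ is at least the old $V(e)$ plus $\ell(p)$.
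- A cut at $z\ge e$ leaves $V(e)$ unchanged.
- Suppose a cut at $z<e$ is made at time $t'<t$. The plan before $t'$ is final, so the induction hypothesis gives, after the cut,
$$V(e)\ge V(z)=V(t')+B_0\ge\lambda(\mathrm{OPT}(t')+B)\ge\lambda\,\ell(O').$$
The last step holds because the offline schedule has either transmitted or is storing each packet of $O'$.

In the end $O'=O$, and $e\le t$ because FIFO minimizes the makespan. Later arrivals do not change $V(t)$. ∎

The next lemma limits how far requests can run ahead of the virtual machine.

**Lemma 4.** *Let $I$ be a dyadic interval, and let $\mathcal R$ be a set of requested packets with windows contained in $I$. Assume that either all packets of $\mathcal R$ are kept, or $I$ is the window of a kept packet. Let $n_{i,h}$ be the number of packets in $\mathcal R$ of class $i$ and level $h$. Let $t_{i,h}$ be the time that the final plan spends in $I$ on packets of this class and level. Then*
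$$n_{i,h}\,2^i\le t_{i,h}+4\cdot2^i.$$

*Proof.* Write $I=[g_0,g_1)$ and assume $n_{i,h}\ge2$. Among the packets counted, set aside the one whose window ends at $g_1$, if any. Let $q$ be the remaining packet of lowest priority, and let $g$ be its request time. At that moment, $\sigma(q)<g+2^{i+1}\le g_1$. Every other remaining packet $p$ arrived before $q$, so $\mu(p)\le\mu(q)$.

We claim that $p$ is in the pool at that moment. This is clear if $p$ is kept. Otherwise $I$ is the window of a kept packet, so by Lemma 1(c) every cut made after time $g_0$ has $z>g_1$. Only such a cut can remove $p$, since $p$ is requested at time $g_0$ or later. When this happens, packets with priority over $p$ occupy all of $[\mu(p),g_1)$. By Lemma 1(a), they do so in all later plans. Had this happened before the request of $q$, we would have $\sigma(q)\ge g_1$, a contradiction.

By Lemma 1(b), the plan at time $g$ completes all these packets $p$ before $g+2^{i+1}$. None of them runs before $g_0$, by Lemma 1(a,c). Since the plan before $g$ is final, $(n_{i,h}-2)2^i\le t_{i,h}+2^{i+1}$. ∎

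**Corollary 5.** *The kept packets of level $h$ whose windows lie in a dyadic interval $I$ have total size at most $18\cdot2^h|I|$.*

*Proof.* Summing Lemma 4 over the classes with $2^i\le|I|$ bounds their total window length by $9|I|$. Each has $\ell(p)<2^{h+1}|I(p)|$. ∎

## 6 Buffer Management with Deterministic Policies

### 6.1 Lower bound

**Theorem 6.** *Let $s\ge1$ and $R\ge2$ be integers, and let $L\ge(2^{4s+1}R)^{2^{8s+1}}$. For every $B'$ and all sufficiently large $k$, every deterministic policy with speed $s$ and buffer $B'$ has competitive ratio at least $R/2$.*

We first show that it is enough to make a policy fall behind momentarily. This step also applies to randomized policies.

A *trial* is a segment of the arrival sequence. A packet is *ripe* once it has received at least half of its required cycles, whether or not it is still stored. Let $G(t)$ be the expected total size of the packets of the trial that are ripe at time $t$. The adversary *wins* at an integer time $t$ if some packet $p$ of the trial satisfies
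$$a(p)+r(p)\le t\quad\text{and}\quad\ell(p)>R\,G(t).$$
The trial ends at the first such time. Our adversaries use only expectations that are determined by the policy and the arrivals so far. They therefore produce fixed sequences.

**Lemma 7.** *Fix a policy of speed $s$ and buffer $B'$, and an integer $T$. Suppose that after any arrival history, and for any positive integer $u$, the adversary can win a trial within $Tu$ slots, using sizes at most $L$ and requirements in $[u,Tu]$. If $k\ge(4sT)^{RB'}$, then the competitive ratio of the policy is at least $R/2$.*

*Proof.* Play $n=RB'$ trials in a row, using $u_j=(4sT)^{n-j}$ in trial $j$. The trials after trial $j$ take fewer than $u_j/(2s)$ slots in total. So a packet that is not ripe at the end of its own trial cannot be completed by the end of the last one. After the last trial, the policy can complete at most $B'$ more bytes.

Let $X\ge n$ be the total size of the $n$ winning packets. Then $\mathbb E[\mathrm{ALG}]\le X/R+B'\le2X/R$. An offline schedule accepts only the winning packets and processes each on arrival, so $\mathrm{OPT}\ge X$. ∎

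The whole construction can be repeated, so allowing an additive constant in the competitive ratio would not help.

*Proof of Theorem 6.* Put $H=4s$, $T=2^H$ and $Q=2^{H+1}R$. Halve an interval of $Tu$ slots repeatedly to form a complete binary tree of height $H$. A node of height $i$ has length $2^iu$.

At the start of each node $v$ of height $i$, release a packet $p_v$ with requirement $2^iu$ and size $Q^{C+4^i}$. Here $C$ is the sum of $4^{\mathrm{height}(w)}$ over all nodes $w$ that have already ended or whose packets are already ripe. Every exponent is at most $\sum_{j\le H}2^{H-j}4^j<2^{2H+1}$, so all sizes are at most $L$.

Suppose that neither $p_v$ nor the packet of an ancestor of $v$ becomes ripe during $v$. Let $C$ be the value used for $p_v$. A packet that is ripe at the end of $v$ is either counted in $C$ or belongs to a proper descendant of $v$. In both cases its exponent is at most
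$$C+\sum_{j<i}2^{i-j}4^j\le C+4^i-1.$$
There are fewer than $2^{H+1}$ packets, so $G<\ell(p_v)/R$. The adversary thus wins at the end of $v$.

Now suppose the adversary never wins. Then during every node, its own packet or the packet of an ancestor becomes ripe. Charge the node to that packet. A packet $p$ becomes ripe in a single slot, so it is charged by at most one node of each height up to its own. These nodes have total length less than $2r(p)$, while $p$ has received at least $r(p)/2$ cycles. Hence $(H+1)Tu<4sTu$, a contradiction. Lemma 7 completes the proof. ∎

### 6.2 Upper bound

**Theorem 8.** *With buffer $B_0+8L$, a deterministic policy of speed $8\lceil\log(\lfloor\log L\rfloor+1)\rceil+48$ satisfies $\mathrm{ALG}(t)\ge\lambda\,\mathrm{OPT}(t)$ for all $t$. For every $c\ge2$, speed $8\lceil\log(\lfloor\log_cL\rfloor+1)\rceil+48$ suffices for $\mathrm{ALG}(t)\ge\lambda\,\mathrm{OPT}(t)/c$.*

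*Proof.* Put $N=\lfloor\log L\rfloor+1$, $m=\lceil\log N\rceil$ and $s=8(m+6)$. Each class contains at most $N$ levels. View each cycle as an interval of length $1/s$. Since $4$ divides $s$, every window is a union of cycles. Among the unfinished stored packets whose windows contain the current cycle, process the one with the shortest window.

Suppose that a kept packet of class $i^*$ is unfinished at the end of its window $I$. Then all $s|I|$ cycles of $I$ went to packets with windows contained in $I$. We bound the total length of these windows.

Each of the classes $i^*-m,\dots,i^*$ contributes at most $|I|$, by Lemma 1(c). By Lemma 4, all lower classes together contribute at most
$$|I|+4N\sum_{i<i^*-m}2^i\le5|I|.$$
The total requirement of these packets is therefore less than $8(m+6)|I|=s|I|$, a contradiction.

So every kept packet is fully processed before the final plan starts it. This gives $\mathrm{ALG}(t)\ge V(t)$, and Lemmas 2 and 3 prove the first statement.

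For the second, round every size up to the nearest number of the form $L/c^j$, and run the same policy on the rounded sizes. Nothing above needs integer sizes, and now $N=\lfloor\log_cL\rfloor+1$. Lemma 2 bounds the rounded occupancy, and hence the true one. The proof of Lemma 3 remains valid with rounded earnings and true offline sizes, because each packet earns at least its true size. Finally, $\mathrm{ALG}(t)\ge V(t)/c$. ∎

Reserving $8$ cycles per slot for each class also completes every kept packet within its window. So speed $8(\lfloor\log k\rfloor+1)$ gives the first guarantee as well.

**Corollary 9.** *Let $B'\ge B+8L$ and $2\le c\le L$. The least speed at which a deterministic policy can be $c$-competitive for all $k$ is $\Theta(1+\log\log_cL)$. For every fixed $c\ge1$ it is $\Theta(\log\log L)$.*

*Proof.* Theorem 8 gives the upper bounds. For $c\ge2$, apply Theorem 6 with $R=\lfloor2c\rfloor+1\le c^3$. A $c$-competitive policy must have $\log_cL<(4s+4)2^{8s+1}\le2^{12s}$. For $c<2$, use the lower bound for $c=2$. ∎

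## 7 Buffer Management with Randomized Policies

### 7.1 Lower bound

A randomized policy can evade the previous adversary. It completes a very large packet early with a very small probability. This costs few cycles in expectation, yet outweighs many smaller packets. We show that these small costs can nevertheless be made to accumulate.

**Theorem 10.** *Let $s\ge1$ and $R\ge2$ be integers, and let $L\ge A_{16s+3}(1024s^2R)$. For every $B'$ and all sufficiently large $k$, every randomized policy with speed $s$ and buffer $B'$ has competitive ratio at least $R/2$.*

Fix $s$ and $R$, and put $n=8s$. For a real $\rho\ge0$ and an integer $K\ge1$, a *$(\rho,K)$-gadget* is a subroutine that the adversary uses within a trial. It has an integer *grain* $\Gamma$ that does not depend on the policy. It is called with a positive integer $W$ and a positive multiple $T$ of $\Gamma$. Against every policy of speed $s$, it has two properties.

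- **G1.** The call lasts between $T/2$ and $T$ slots. Its packets have requirements in $[T/\Gamma,T]$ and total size at most $(K-1)W$.
- **G2.** Suppose that, at the end of the call, the ripe packets of the trial that were released before the call have expected total size at most $W$. Then either the adversary has won by the end of the call, or the expected number of cycles spent during the call on its own packets is at least $\rho$ times its length.

No other packets arrive during a call. We let gadgets run to completion and afterwards truncate the trial at the first win. Waiting for $T$ slots is a $(0,1)$-gadget.

**Lemma 11.** *Suppose that we have $(\rho_j,K_j)$-gadgets for $j=1,\dots,n$. Put $\Pi_j=K_{j+1}\cdots K_n$, with $\Pi_n=1$. If*
$$\rho-\rho_j\le\frac1{16nR\,\Pi_j}\tag{2}$$
*for $j=1,\dots,n$, then there is a $(\rho,(3nR\,\Pi_0)^{2n})$-gadget.*

*Proof.* The new grain is $16s$ times the product of the given grains. Put $P=T/4$. We first describe a *run* with parameter $W$.

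The run releases a packet $p$ with $r(p)=P$ and $\ell(p)=2nR\,\Pi_0W$, and then proceeds in phases. Phase $j$ calls gadget $j$ with parameters
$$W_j=j\,K_1\cdots K_{j-1}W\qquad\text{and}\qquad P/(4s).$$
The run stops after a phase if the expected number of cycles spent on the packets of the run is at least $\rho$ times the elapsed time. It stops after phase $n$ in any case. Its length is thus between $P/(8s)=T/(4n)$ and $2P=T/2$.

Since $W_1=W$ and $K_jW_j\le W_{j+1}$, induction gives
$$W+\sum_{l\le j}(K_l-1)W_l\le K_jW_j=j\,K_1\cdots K_jW.\tag{3}$$
So the run releases total size at most $(\Lambda-1)W$, where $\Lambda=3nR\,\Pi_0$.

Assume that the hypothesis of G2 holds for the run, and that the adversary has not won by its end. We show by induction that the hypothesis of G2 holds for each phase $j$ that is reached. Ripeness is permanent, so the packets that precede the run contribute at most $W$ throughout.

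A phase contains at most $P/4$ cycles. So $p$ is not ripe at the end of phase $1$, which settles $j=1$.

Let $j\ge2$. Each earlier phase $l$ drew cycles at expected rate at least $\rho_l$, and yet the run did not stop. By (2), the expected number of cycles given to $p$ before phase $j$ is at most $2P/(16nR\,\Pi_{j-1})$. To be ripe at the end of phase $j$, packet $p$ needs at least $P/4$ such cycles. By Markov's inequality, this has probability at most $1/(2nR\,\Pi_{j-1})$. So $p$ contributes at most $K_1\cdots K_{j-1}W$ in expectation. By (3), all other packets that precede phase $j$ contribute at most $(j-1)K_1\cdots K_{j-1}W$. The sum is $W_j$, as required.

If phase $n$ were reached, then at its end at least $n\cdot P/(8s)=P$ slots would have elapsed. We would also have $G\le K_nW_n=n\,\Pi_0W<\ell(p)/R$, so the adversary would win. Hence the run stops earlier, having drawn cycles at expected rate at least $\rho$.

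The new gadget performs runs with parameters $W,\Lambda W,\Lambda^2W,\dots$ until at least $T/2$ slots have elapsed. There are at most $2n$ runs, which gives G1. The first $j$ runs release total size at most $(\Lambda^j-1)W$. So the hypothesis of G2 for the gadget implies it for every run, and summing over the runs gives G2. ∎

**Lemma 12.** *Let $0\le j\le n$ and $0\le\rho\le s+1$, and let $M\ge16n^2R$ be an integer. Suppose that we have gadgets numbered $j+1,\dots,n$, with $K_{j+1},\dots,K_n\le M$, that satisfy (2) at these indices. Then there is a $(\rho,K)$-gadget with $K\le A_{2j+3}(M)$.*

*Proof.* We use induction on $j$, and the bound $M^M\le A_3(M-1)$, which holds in this range of $M$. For $j=0$, Lemma 11 gives $K\le(3nRM^n)^{2n}\le M^M\le A_3(M)$.

Let $j\ge1$ and $\eta=1/(16nR\,\Pi_j)$. Start with the $(0,1)$-gadget. Given a gadget of rate $\rho'<\rho$, use it as gadget $j$. Condition (2) then holds at all indices from $j$ on, for the target rate $\min(\rho'+\eta,\rho)$. The induction hypothesis yields a gadget of that rate. If all values $K$ so far were at most $M'$, where $M'\ge M$, then the new one is at most $A_{2j+1}(M')$.

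The step $\eta$ depends only on the fixed gadgets $j+1,\dots,n$. So we reach $\rho$ after at most $(s+1)/\eta\le M^{n+1}$ steps. Applying $A_{2j+1}$ this many times to $M\le A_{2j+2}(M)$ gives at most
$$A_{2j+2}(M^{n+1}+M)\le A_{2j+2}\big(A_{2j+3}(M-1)\big)=A_{2j+3}(M).\qquad∎$$

*Proof of Theorem 10.* For $j=n$, Lemma 12 needs no gadgets. It yields an $(s+1,K)$-gadget with $K\le A_{16s+3}(1024s^2R)\le L$. Call this gadget at the start of a trial, with $W=1$ and $T=\Gamma u$. The hypothesis of G2 holds trivially, and the policy cannot spend $s+1$ cycles per slot. So the adversary wins, and Lemma 7 applies. ∎

### 7.2 Upper bound

**Theorem 13.** *Let $d\ge32$ and $1/\varepsilon\ge512$ be powers of two with $2^{-d/2}\le\varepsilon$. Put $\kappa=\max(1,\lceil\alpha_d(L)/3\rceil)$. There is a randomized policy with speed $129d/\varepsilon$ and buffer $B_0+8L$ that is $(1+360\varepsilon)\kappa/\lambda$-competitive.*

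The policy uses the evasion described above. It attempts each requested packet several times, with increasing probabilities. Each attempt secures some expected gain, which pays for ignoring low-level packets inside the window. This frees capacity for the next attempt.

Call a requested packet *short* if $|I(p)|<4d/\varepsilon$, and *long* otherwise. There are $\log(4d/\varepsilon)+2$ short classes. Each receives $8$ cycles per slot, which completes all kept short packets and uses at most $d/\varepsilon$ cycles per slot in total.

**Control routine.** Long packets follow the rules below. The rules are deterministic and continue to apply to a packet even after it has been transmitted.

- **C1 (floors).** Each long packet has a *floor* $f(p)$, initially $-\infty$. When $p$ is requested, consider the long packets $q$ with $I(q)\supsetneq I(p)$, including those already removed from the pool. If $h(p)\le f(q)$ for one of them, then $p$ is *skipped*. Otherwise $p$ is *active*. For an active $p$, let $\beta(p)$ be the maximum of $-i(p)$ and these floors, and fix
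$$y(p)=h(p)-\beta(p)\in[0,\log L],\qquad x(p)=\max(y(p)-d,0).$$
- **C2 (rounds).** The window of an active $p$ is split into $4d$ equal *rounds*. Its *quota* is $\varepsilon|I(p)|/(4d)$, a positive integer. A round is *good* if $p$ gets this many turns in it. The *stage* of $p$ is one plus the number of good rounds before the current round.
- **C3 (turns).** An active packet is *ready* in a slot of its window if it is in the pool, its stage is at most $2d$, and it has not yet met its quota in this round. A ready $p$ gets a *turn* unless some ready packet with a shorter window has level at least $h(p)$.
- **C4 (raising floors).** When a good round of stage $m\le d$ ends, set $f(p)=h(p)-d-\alpha_m(x(p))$. This is done before new requests are handled.

Floors never decrease, because $\alpha_m$ is nonincreasing in $m$.

**Processing.** At the start of each round of stage $m\le d$, packet $p$ independently draws a *ticket* for that round with probability
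$$\theta_m(p)=2^{-d/2-\alpha_m(x(p))}.$$
If exactly one of the packets that have a turn holds a ticket, it receives $64d/\varepsilon$ cycles in that slot.

The policy also chooses, once, a uniformly random residue modulo $\kappa$. A packet in a stage above $d$ whose level has this residue receives $32/\varepsilon$ cycles in each of its turns.

**Lemma 14.** *In every slot, the ticket probabilities of the packets that have a turn in a stage at most $d$ sum to at most $1/4$. Moreover, at most $2d$ packets in stages above $d$ receive cycles.*

*Proof.* The packets that have a turn have distinct, nested windows. Let $p,q$ be two of them, with $I(q)\subsetneq I(p)$. Rule C3 gives $h(q)<h(p)$. Also $\beta(q)\ge\beta(p)$, since $-i(q)>-i(p)$ and floors never decrease. So $y(q)<y(p)$, and all values of $y$ are distinct.

Call $q$ *far* from $p$ if $i(q)\le i(p)-\log(4d)$. Then $I(q)$ lies inside the current round of $p$. The current floor of $p$ was therefore in force when $q$ was requested, and
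$$h(q)>f(p),\qquad y(q)<h(p)-f(p).\tag{4}$$

At most $d+2$ packets have $y\le d+1$. All others have $x=y-d\ge2$. We claim that, for each $m\le d$ and each $j$, at most $\log(4d)$ of these others are in stage $m$ and have $\alpha_m(x)=j$.

For $m=1$ there are at most two, since their values $x$ are distinct. For $m\ge2$, suppose that $p$ and $q$ are two such packets and $q$ is far from $p$. By C4 and (4), $x(q)<\alpha_{m-1}(x(p))$. Then (1) gives
$$\alpha_m(x(q))\le\alpha_m\big(\alpha_{m-1}(x(p))\big)=\alpha_m(x(p))-1,$$
a contradiction. So these packets lie in $\log(4d)$ consecutive classes, which proves the claim. The sum of the probabilities is thus at most
$$2^{-d/2}\big(d+2+2d\log(4d)\big)\le1/4.$$

For the second statement, let $p$ have the longest window among the packets in question. At most $\log(4d)$ of them, including $p$, are not far from $p$. By (4), the rest have distinct levels strictly between $f(p)\ge h(p)-d-3\kappa$ and $h(p)$. These levels are congruent to $h(p)$ modulo $\kappa$, so there are at most $d+2$ of them. Finally, $\log(4d)+d+2\le2d$. ∎

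*Proof of Theorem 13.* By Lemma 14, the policy uses at most $d/\varepsilon+64d/\varepsilon+2d\cdot32/\varepsilon=129d/\varepsilon$ cycles per slot. Lemma 2 bounds the buffer. We split the kept packets into three groups and bound the total size of each.

*Short and successful packets.* An active packet is *successful* if it has $2d$ good rounds. It then has $\varepsilon|I(p)|/4$ turns in stages above $d$. With probability $1/\kappa$, these supply $8|I(p)|>r(p)$ cycles. So the total size $U$ of the kept packets that are short or successful satisfies
$$U\le\kappa\,\mathbb E[\mathrm{ALG}].\tag{5}$$

*Skipped packets.* Consider a packet $p$ whose final floor $f(p)$ is finite and was set in stage $m$. Condition on $p$ holding a ticket in the good round of that stage. By Lemma 14 and independence, each of its turns in this round is contested by another ticket holder with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of these turns are uncontested. Half of the quota supplies $8|I(p)|$ cycles.

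Hence $p$ is transmitted with probability $\pi(p)\ge\theta_m(p)/2$, and
$$2^{f(p)}=2^{h(p)}\,2^{-d/2}\,\theta_m(p)\le2\varepsilon\,\pi(p)\,2^{h(p)}.$$
The kept packets skipped because of $p$ have windows in $I(p)$ and levels at most $f(p)$. By Corollary 5, their total size is at most $36\cdot2^{f(p)}|I(p)|\le72\varepsilon\,\pi(p)\,\ell(p)$. Summing over $p$, the total size $S$ of the kept skipped packets satisfies
$$S\le72\varepsilon\,\mathbb E[\mathrm{ALG}].\tag{6}$$

*Failed packets.* The remaining kept packets are active and have fewer than $2d$ good rounds. Call them *failed*, and let $F$ be their total size. Let $Z_h$ be the set of slots in which some kept packet of level at least $h$ has a turn.

Let $p$ be a failed packet of level $h$. More than half of its rounds are not good. Throughout each such round it is ready, and it gets turns in less than an $\varepsilon$ fraction of the slots. So it is ready but denied a turn in at least $|I(p)|/4$ slots.

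In each of these slots, take the ready packet with the shortest window among those of level at least $h$. It has a turn by C3, and it is kept by Lemma 1(d). Thus $Z_h$ covers at least a quarter of $I(p)$.

The maximal windows of the failed packets of level $h$ are disjoint, so their total length is at most $4|Z_h|$. Apply Corollary 5 to each of them. An active packet $q$ has at most $\varepsilon|I(q)|$ turns, so
$$F\le72\sum_h2^h|Z_h|\le72\sum_{q\text{ kept, active}}\varepsilon|I(q)|\,2^{h(q)+1}\le144\varepsilon(F+U).$$
Since $144\varepsilon\le1/2$, we obtain $F\le288\varepsilon U$.

Combining this with (5), (6) and Lemma 3 gives
$$\lambda\,\mathrm{OPT}\le U+S+F\le(1+360\varepsilon)\,\kappa\,\mathbb E[\mathrm{ALG}].\qquad∎$$

**Corollary 15.** *Let $B'\ge B+8L$. For $0<\gamma\le1$, there is a $(1+\gamma)$-competitive randomized policy of speed $O\big((\alpha(L)+\log(1/\gamma))/\gamma\big)$. For every fixed $c>1$, the least speed at which a randomized policy can be $c$-competitive for all $k$ is $\Theta(\alpha(L))$.*

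*Proof.* In Theorem 13, take $B_0=B$, the largest admissible $\varepsilon\le\gamma/512$, and the least admissible $d\ge\alpha(L)$. Then $\kappa=1$, which gives the upper bound.

Conversely, apply Theorem 10 with $R=\lfloor2c\rfloor+1\le3c$. A $c$-competitive policy must satisfy
$$\alpha_{16s+3}(L)\le3072\,c\,s^2.\tag{7}$$
By (1), $\alpha_{m+1}(L)\le1+\lceil\alpha_m(L)/2\rceil$. So the excess of $\alpha_m(L)$ over $3$ at least halves with each increment of $m$. Hence $\alpha(L)\le16s+O(\log(2cs))$, and $s=\Omega(\alpha(L))$. ∎

The last column of Table 1 follows from (7) and from Theorem 13 with $\varepsilon=1/512$.

## 8 Conclusion

When processing requirements are unbounded, buffer space alone cannot give an online queue a competitive ratio independent of the packet size. A faster processor can, with room for only eight additional maximum-size packets. The necessary and sufficient speedup is $\Theta(\log\log L)$ for deterministic policies and $\Theta(\alpha(L))$ for randomized ones.

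Several questions remain. Our randomized policy achieves ratio $1+\gamma$, and we do not know whether speed $O(\alpha(L))$ suffices for ratio exactly $1$. Our lower bounds use very large requirements, so the best speedup as a joint function of $B$, $L$ and $k$ is open. Finally, we have not optimized constants, and those of the randomized policy are far too large for practical use.
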